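\documentclass[11pt,reqno]{amsart}
\usepackage{a4wide}
\usepackage[english]{babel}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\A}{\mathcal{A}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\begin{document}

\title[A short proof of the L{\o}kka-Zervos dichotomy]{A short proof of the L{\o}kka-Zervos dichotomy for dividend rates with an affine bound}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short and self-contained proof of the main theorem of \cite{MFRS}, the dichotomy between never injecting capital and always bailing out in a Brownian risk model with an affine bound on the dividend rate and a penalty at ruin. To each threshold we attach one concave solution of the HJB equation, with no condition imposed at zero. As the threshold rises, the value of this solution at zero decreases and its slope at zero increases. This monotonicity and one application of It\^o's formula solve the two subproblems and the main problem together. The optimal strategy is that of the subproblem with the lower threshold.
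\end{abstract}

\maketitle

\section{Introduction}

This note is about a firm that pays dividends at a rate bounded by an affine function of its surplus, may raise capital at a proportional cost, and is charged a penalty if it is ruined. \citet[Theorem~3.9]{MFRS} proved that the firm should either never raise capital or always raise just enough to survive. They also identified the critical cost separating the two regimes, ordered the two dividend thresholds, and determined when it is best to pay at the maximal rate from the start. We prove all of this from scratch, without assuming that the problem is already solved in either regime.

\subsection{Related literature}

For singular dividend strategies, the problems with absorption and with reflection at zero were solved by \cite{SLG}. The dichotomy between them, along with the comparison of their barriers, is due to \cite{LZ}; see also \cite{LL}. For absolutely continuous strategies without injections, constant bounds on the rate were treated by \cite{JS} and \cite{AT}, linear bounds by \cite{RS}, and concave bounds by \cite{LR}.

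Three proofs of the dichotomy under a surplus-dependent bound are known to us. \cite{RRS} allow a concave bound, and \cite{GMRR} allow a general diffusion as well. Neither has a penalty. Both solve the bailout problem with dynamic programming and viscosity solutions, and then apply a comparison principle. \cite{MFRS} start from the solutions of the two subproblems, quoted from earlier work. They connect them through the performance functions of arbitrary threshold strategies and three comparison results (their Proposition~3.4, Lemma~3.5 and Proposition~3.6), and conclude with a verification lemma whose proof is omitted.

Our method comes from the singular problem. There, \cite{DMRV} solve the equation backward from the dividend barrier, and follow the value and the slope at zero as the barrier moves. With constant coefficients and singular dividends, the solutions so obtained are translates of one function. This fails under a surplus-dependent bound, but we show that the monotonicity survives.

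\subsection{Contributions}

The theorem is that of \cite{MFRS}; what we contribute is the proof. The performance function of a threshold strategy satisfies the boundary condition at zero, but in general it solves the Hamilton-Jacobi-Bellman (HJB) equation only when the threshold is optimal. We work instead with functions that solve the HJB equation for \textit{every} threshold, and we fit the boundary condition last. As a result:
\begin{itemize}
    \item one family of functions, which depends neither on the penalty nor on the cost of injections, serves for all three problems (see Section~\ref{subsec:family});
    \item one sign lemma gives the concavity of these functions and the existence and ordering of the thresholds (see Section~\ref{subsec:prop});
    \item one application of It\^o's formula gives every optimality statement, including the uniqueness of the optimal thresholds (see Section~\ref{subsec:final}).
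\end{itemize}
We use no fluctuation identity, dynamic programming principle or viscosity solution. Apart from textbook calculus, the only fact taken from the literature is the existence of the controlled processes named in the theorem.

\subsection{Formulation of the main optimization problem}

Fix $\mu,\sigma,q>0$, $K,S,P\geq 0$ and $\beta>1$. Let $B$ be a standard Brownian motion on a filtered probability space satisfying the usual conditions, and write $\A f=\frac12\sigma^2f''+\mu f'$. A strategy $\pi=(\ell,G)$ consists of a progressively measurable dividend rate $\ell$ and an adapted, c\`adl\`ag, nondecreasing injection process $G$ with $G_{0-}=0$. Starting from $X_{0-}=x\geq0$, its surplus and its ruin time are
\[
    X_t=x+\mu t+\sigma B_t-\int_0^t\ell_s\,\diff s+G_t
    \quad\text{and}\quad
    \tau=\inf\{t\geq0\mid X_t<0\}.
\]
Let $\Pi$ be the set of strategies with $0\leq\ell_t\leq KX_t+S$ up to ruin; what happens afterward plays no role. The discounted net cash flow up to time $T$ is
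\[
    C_T=\int_{[0,T]}\e^{-qt}\left(\ell_t\,\diff t-\beta\,\diff G_t\right),
\]
and the performance and value functions are
\[
    J(x;\pi)=\E_x\left[C_\tau-P\e^{-q\tau}\right]
    \quad\text{and}\quad
    V(x)=\sup_{\pi\in\Pi}J(x;\pi).
\]
A strategy is optimal if it attains the supremum for every $x\geq0$.

\begin{remark}
As in \cite{LL}, we set $C_\infty=\limsup_{T\to\infty}C_T$, which is the integral over $[0,\infty)$ whenever that integral exists. No integrability condition on $G$ is needed, since our proof bounds $C_\tau$ from above by an integrable random variable.
\end{remark}

Section~\ref{sec:sub} introduces the subproblems and some notation. The theorem is stated and proved in Section~\ref{sec:main}, and Section~\ref{sec:disc} records a few consequences of the proof.

\section{The two subproblems}\label{sec:sub}

Let $\Pi_d$ consist of the strategies in $\Pi$ with $G\equiv0$, and $\Pi_c$ of those with $\tau=\infty$. Denote by $V_d(x)$ and $V_c(x)$ the suprema of $J(x;\pi)$ over these two sets.

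For $b\geq0$, put $\lambda_b(x)=(Kx+S)\ind_{x\geq b}$. From any $x\geq0$, each of the equations
\begin{align*}
    \diff X^b_t&=\left(\mu-\lambda_b(X^b_t)\right)\diff t+\sigma\,\diff B_t,\\
    \diff Y^b_t&=\left(\mu-\lambda_b(Y^b_t)\right)\diff t+\sigma\,\diff B_t+\diff G^b_t
\end{align*}
has a solution, where $Y^b\geq0$ and where $G^b$ is continuous, nondecreasing, starts at zero and increases only when $Y^b=0$; see Section~2 and Appendix~B of the arXiv version of \cite{RRS}. With $\ell^b=\lambda_b(X^b)$ and $\underline\ell^b=\lambda_b(Y^b)$, the \textit{pure-dividend} and \textit{bailout-dividend mean-reverting strategies at level $b$} are
\[
    \pi^b=(\ell^b,0)\in\Pi_d
    \quad\text{and}\quad
    \underline\pi^b=(\underline\ell^b,G^b)\in\Pi_c .
\]

Paying nothing and paying at the maximal rate correspond, respectively, to the linear equations
\begin{align}
    (\A-q)f&=0,\label{eq:low}\\
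    (\A-q)f+(Kx+S)(1-f')&=0.\label{eq:high}
\end{align}
We write $W$ and $H$ for the special functions $W^{(q)}$ and $H^{(q)}_{K,S}$ of \cite{MFRS}. Appendix~\ref{app} gives their formulas and checks the following properties. The function $W$ solves~\eqref{eq:low} on $\reals$, with $W(0)=0$ and $W'>0$. The function $H$ is smooth, with
\begin{equation}\label{eq:H}
    (\A-q)H=(Kx+S)H',\qquad H>0,\qquad H'<0,\qquad H''>0 .
\end{equation}
By substitution, the affine function
\[
    I(x)=\frac Sq+\frac{K}{q+K}\left(x+\frac{\mu-S}{q}\right)
        =\frac{qS+K\mu}{q(q+K)}+\frac{K}{q+K}\,x
\]
solves~\eqref{eq:high}. So, for every $c\geq0$, the function $I-cH$ is a nondecreasing concave solution of~\eqref{eq:high}.

Finally, we call $f\in\mathcal C^2([0,\infty))$ a \textit{candidate at level $b$} if it is nondecreasing and concave, if $f'>1$ on $[0,b)$ and $f'<1$ on $(b,\infty)$, and if
\begin{equation}\label{eq:HJB}
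    (\A-q)f+\lambda_b\,(1-f')=0\quad\text{on }[0,\infty).
\end{equation}
For such an $f$, the rate $\lambda_b(x)$ maximizes $\lambda(1-f'(x))$ over $\lambda\in[0,Kx+S]$, so~\eqref{eq:HJB} is the HJB equation.

\section{Solution to the main optimization problem}\label{sec:main}

We build a candidate at each level in Section~\ref{subsec:family}, study its value and slope at zero in Section~\ref{subsec:prop}, and deduce the theorem in Section~\ref{subsec:final}.

\subsection{One family of functions for the three problems}\label{subsec:family}

For $b\geq0$, set
\[
    c(b)=-\frac{q}{(q+K)H'(b)}
    \quad\text{and}\quad
    h_b=I-c(b)H ,
\]
so that $h_b'(b)=1$. By~\eqref{eq:H}, both $c(b)$ and $c'(b)$ are positive. At the optimal thresholds, $h_b$ is the upper branch of the value functions displayed in \citet[Appendix~B]{MFRS}; here $b$ is arbitrary.

Let $g_b$ be the solution of~\eqref{eq:low} on $\reals$ with the same value and slope as $h_b$ at $b$. Since $h_b'(b)=1$, the last term of~\eqref{eq:high} vanishes at $b$, so the second derivatives agree too:
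\begin{equation}\label{eq:fit}
    g_b(b)=h_b(b),\qquad g_b'(b)=h_b'(b)=1,\qquad g_b''(b)=h_b''(b)<0 .
\end{equation}
Hence the function
\[
    f_b(x)=\begin{cases} g_b(x), & 0\leq x\leq b,\\ h_b(x), & x\geq b,\end{cases}
\]
is of class $\mathcal C^2$ and solves~\eqref{eq:HJB}. Define
\[
    p(b)=-f_b(0)\quad\text{and}\quad\gamma(b)=f_b'(0).
\]
These will turn out to be the penalty and the cost of injections for which $b$ is the optimal threshold.

\subsection{Analytical properties of the family}\label{subsec:prop}

We need one classical fact about~\eqref{eq:low}. Sign arguments of this kind are already used in \cite{SLG}.

\begin{lemma}\label{lem:sign}
If $u$ solves~\eqref{eq:low} and $u(b)>0>u'(b)$, then $u>0>u'$ on $[0,b]$.
\end{lemma}
\begin{proof}
We have $\left(\e^{2\mu x/\sigma^2}uu'\right)'=\e^{2\mu x/\sigma^2}\left((u')^2+2qu^2/\sigma^2\right)\geq0$. Thus $uu'<0$ on $[0,b]$, and neither factor can change sign there.
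\end{proof}

We apply it twice: to the derivative of $g_b(x)$ in $x$, and to its derivative in $b$.

\begin{proposition}\label{prop:family}
For each $b\geq0$, the function $f_b$ is a candidate at level $b$. The functions $p$ and $\gamma$ are continuous, strictly increasing and unbounded on $[0,\infty)$.
\end{proposition}
\begin{proof}
By~\eqref{eq:fit}, Lemma~\ref{lem:sign} applies to $u=g_b'$, so $f_b'>0>f_b''$ on $[0,b]$. The same holds on $[b,\infty)$ by~\eqref{eq:H}. As $f_b'(b)=1$, the first assertion follows.

Next, $g_b$ is a linear combination of two fixed solutions of~\eqref{eq:low}, with coefficients that are smooth in $b$. So $u(x)=-\partial_b g_b(x)$ also solves~\eqref{eq:low}. Differentiate the identities $g_b(b)=h_b(b)$ and $g_b'(b)=h_b'(b)$ with respect to $b$. The derivatives in $x$ cancel by~\eqref{eq:fit}, which leaves
\[
    u(b)=c'(b)H(b)>0\quad\text{and}\quad u'(b)=c'(b)H'(b)<0 .
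\]
Lemma~\ref{lem:sign} now gives $p'(b)=u(0)>0$ and $\gamma'(b)=-u'(0)>0$.

Finally, $g_b'\geq1$ and $g_b''<0$ on $[0,b]$. Hence~\eqref{eq:low} gives $qg_b(b)<\mu$, and also $\frac12\sigma^2g_b'''=qg_b'-\mu g_b''\geq q$ on $[0,b]$. Expanding $g_b$ to first order and $g_b'$ to second order around $b$, we get
\begin{equation}\label{eq:growth}
    p(b)>b-\frac\mu q\quad\text{and}\quad\gamma(b)\geq1+\frac{qb^2}{\sigma^2},
\end{equation}
so both functions are unbounded.
\end{proof}

Since $f_0=h_0$, we have $\gamma(0)=1<\beta$ and $p(0)=c(0)H(0)-I(0)$. Written out, the inequality $P>p(0)$ is
\begin{equation}\label{eq:cond}
    \frac{q}{q+K}\frac{H(0)}{H'(0)}+\frac Sq+\frac{K}{q+K}\frac{\mu-S}{q}+P>0 .
\end{equation}
By Proposition~\ref{prop:family}, there is a unique $b_c>0$ and, under~\eqref{eq:cond}, a unique $b_d>0$ such that
\begin{equation}\label{eq:thresholds}
    \gamma(b_c)=\beta\quad\text{and}\quad p(b_d)=P .
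\end{equation}
If~\eqref{eq:cond} fails, we set $b_d=0$.

To obtain the explicit form of the critical cost, we also express $\gamma$ in terms of $p$. Let $b>0$. The function $g_b(x)+p(b)W(x-b)/W(-b)$ solves~\eqref{eq:low} and vanishes at zero, so it is a multiple of $W(x)$. The multiple is determined by $g_b'(b)=1$, and differentiating at zero then gives
\begin{equation}\label{eq:link}
    \gamma(b)=-p(b)\frac{W'(-b)}{W(-b)}+\left(1+p(b)\frac{W'(0)}{W(-b)}\right)\frac{W'(0)}{W'(b)} .
\end{equation}

\subsection{Verification and the dichotomy}\label{subsec:final}

The next lemma is the usual verification argument (compare \citealp{LZ,LL}), arranged so as to cover the three problems at once.

\begin{lemma}\label{lem:verif}
Let $f$ be a candidate at level $b$.
\begin{enumerate}
    \item[(a)] If $f(0)=-P$, then $f=J(\cdot;\pi^b)=V_d$.
    \item[(b)] If $f'(0)=\beta$, then $f=J(\cdot;\underline\pi^b)=V_c$.
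    \item[(c)] If $f(0)\geq-P$ and $f'(0)\leq\beta$, then $f\geq V$.
\end{enumerate}
If $K+S>0$, then in {\rm(a)} and {\rm(b)} no other level is optimal for the subproblem.
\end{lemma}
\begin{proof}
Fix $x\geq0$ and $\pi\in\Pi$. The surplus has no negative jumps, so it is nonnegative up to time $\tau$, and $X_\tau=0$ if $\tau<\infty$. By It\^o's formula and~\eqref{eq:HJB}, for finite $T\leq\tau$,
\begin{equation}\label{eq:ito}
    C_T+\e^{-qT}f(X_T)=f(x)+M_T-D_T-N_T ,
\end{equation}
where $M_T=\sigma\int_0^{T\wedge\tau}\e^{-qt}f'(X_t)\,\diff B_t$ and
\begin{align*}
    D_T&=\int_0^T\e^{-qt}\left(\lambda_b(X_t)-\ell_t\right)\left(1-f'(X_t)\right)\diff t,\\
    N_T&=\int_{[0,T]}\e^{-qt}\left(\beta-\int_0^1f'\big((1-v)X_{t-}+vX_t\big)\,\diff v\right)\diff G_t .
\end{align*}
The inner integral in $N$ accounts for the jumps of $G$, including one at time zero. Since $0\leq f'\leq f'(0)$, the martingale $M$ is bounded in $L^2$, so it converges almost surely and $\E_x[M_\tau]=0$. The integrand of $D$ is nonnegative because $\lambda_b$ is the maximizing rate.

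\textit{Upper bounds.} Take $\pi\in\Pi_d$ in (a), $\pi\in\Pi_c$ in (b), and $\pi\in\Pi$ in (c). In each case $G\equiv0$ or $f'(0)\leq\beta$, so $N\geq0$. In each case, too, $\tau=\infty$ or $f(0)\geq-P$. In~\eqref{eq:ito}, take $T=\tau$ if $\tau<\infty$, and otherwise let $T\to\infty$ and use $f\geq f(0)$. This gives
\begin{equation}\label{eq:bound}
    C_\tau-P\e^{-q\tau}\leq f(x)+M_\tau-D_\tau ,
\end{equation}
and therefore $J(x;\pi)\leq f(x)-\E_x[D_\tau]\leq f(x)$.

\textit{Equality.} Take $\pi=\pi^b$ in (a) and $\pi=\underline\pi^b$ in (b). Then $D\equiv0$. Also $N\equiv0$: in (a) there are no injections, and in (b) they are continuous and occur only at zero, where $f'=\beta$. Ruin is possible only in (a), and then $f(X_\tau)=-P$. On $\{\tau=\infty\}$, no capital is injected between the last zero of $X$ in $[0,T]$ (or time $0$, if there is none) and time $T$, so
\[
    0\leq X_T\leq x+\mu T+2\sigma\max_{t\leq T}|B_t| .
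\]
As $f$ is Lipschitz, $\e^{-qT}f(X_T)\to0$ almost surely on this event. Thus~\eqref{eq:bound} is an equality, and $J(x;\pi)=f(x)$.

\textit{Uniqueness.} Let $K+S>0$. Use the strategy of the same type at a level $b'\neq b$, and start from an $x$ strictly between $b$ and $b'$. Until $X$ reaches one of these levels, the integrand of $D$ is $\e^{-qt}(KX_t+S)\,|1-f'(X_t)|>0$. Hence $D_\tau>0$ and $J(x;\pi)<f(x)$.
\end{proof}

When~\eqref{eq:cond} holds, define the critical cost
\[
    \beta^*=-P\frac{W'(-b_d)}{W(-b_d)}+\left(1+P\frac{W'(0)}{W(-b_d)}\right)\frac{W'(0)}{W'(b_d)} .
\]
The following is Theorem~3.9 of \cite{MFRS}. Its first paragraph contains their Theorems~2.1 and~2.2, and shows that the thresholds defined by~\eqref{eq:thresholds} are the same as theirs.

\begin{theorem}\label{thm:main}
We have $V_d=J(\cdot;\pi^{b_d})$ and $V_c=J(\cdot;\underline\pi^{b_c})$. If $K+S>0$, then $b_d$ and $b_c$ are the only levels with these properties.

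When~\eqref{eq:cond} holds, $b_d$ is positive and:
\begin{itemize}
    \item for $\beta>\beta^*$, the strategy $(\ell^{b_d},0)$ is optimal, $V=V_d$ and $b_d<b_c$;
    \item for $\beta<\beta^*$, the strategy $(\underline\ell^{b_c},G^{b_c})$ is optimal, $V=V_c$ and $b_c<b_d$;
    \item for $\beta=\beta^*$, both strategies are optimal, $V=V_d=V_c$ and $b_d=b_c$.
\end{itemize}
When~\eqref{eq:cond} fails, $b_d=0$, the liquidation strategy $(\ell^0,0)$ is optimal, and $V=V_d$.
\end{theorem}
\begin{proof}
The claims about $V_c$ in the first paragraph are Lemma~\ref{lem:verif}(b) for $f_{b_c}$.

Suppose that~\eqref{eq:cond} holds. The claims about $V_d$ in the first paragraph are Lemma~\ref{lem:verif}(a) for $f_{b_d}$. Let $b=\min\{b_d,b_c\}$. Since $p$ and $\gamma$ are increasing, $p(b)\leq P$ and $\gamma(b)\leq\beta$, so $f_b\geq V$ by Lemma~\ref{lem:verif}(c). But $f_b$ is the performance function of $\pi^{b_d}$ if $b_d\leq b_c$, and of $\underline\pi^{b_c}$ if $b_c\leq b_d$. So the strategy with the lower threshold is optimal, and both are optimal in case of a tie. By~\eqref{eq:thresholds} and~\eqref{eq:link},
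\[
    \beta-\beta^*=\gamma(b_c)-\gamma(b_d),
\]
which has the sign of $b_c-b_d$. This proves the three cases.

Suppose that~\eqref{eq:cond} fails, that is, $I(0)+P\leq c(0)H(0)$. As $I(0)+P\geq0$, there is $a\in[0,c(0)]$ such that $f=I-aH$ satisfies $f(0)=-P$. This $f$ is a nondecreasing concave solution of~\eqref{eq:high}, and $f'\leq h_0'<1$ on $(0,\infty)$. It is therefore a candidate at level $0$, with $f'(0)\leq1<\beta$. Parts (a) and (c) of Lemma~\ref{lem:verif} give the remaining claims.
\end{proof}

The criterion in terms of the penalty \citep[Corollary~3.10]{MFRS} follows by exchanging the roles of $p$ and $\gamma$. Put
\[
    P^*=\frac{-W(-b_c)\left(\beta W'(b_c)-W'(0)\right)}{W'(-b_c)W'(b_c)-W'(0)^2},
\]
where the denominator is positive by~\eqref{eq:den}.

\begin{corollary}
Theorem~\ref{thm:main} remains true with $\beta>\beta^*$, $\beta<\beta^*$ and $\beta=\beta^*$ replaced by $P<P^*$, $P>P^*$ and $P=P^*$, respectively.
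\end{corollary}
\begin{proof}
Solving~\eqref{eq:link} for $p(b)$ at $b=b_c$ gives $P^*=p(b_c)$. So $P^*-P=p(b_c)-p(b_d)$ also has the sign of $b_c-b_d$.
\end{proof}

\section{Sensitivity of the thresholds and discussion}\label{sec:disc}

The proof describes the dichotomy by a single increasing curve $b\mapsto(p(b),\gamma(b))$ in the $(P,\beta)$-plane. Above this curve the firm never injects capital, and below it the firm always bails out. On the curve it is indifferent, and the parameter $b$ is its dividend threshold.

The dependence on $P$ and $\beta$ can be read from~\eqref{eq:thresholds}. The threshold $b_c=\gamma^{-1}(\beta)$ is strictly increasing in $\beta$ and, under~\eqref{eq:cond}, the threshold $b_d=p^{-1}(P)$ is strictly increasing in $P$. This recovers Proposition~3.4 of \cite{MFRS}. In addition, \eqref{eq:growth} yields bounds that hold for all $K$ and $S$:
\[
    b_d<P+\frac\mu q\quad\text{and}\quad b_c\leq\sigma\sqrt{\frac{\beta-1}{q}} .
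\]

The restriction $K+S>0$ concerns only the uniqueness claim, where it is necessary. If $K=S=0$, no dividend can be paid and all levels define the same strategy. The rest of Theorem~\ref{thm:main} still holds, and the thresholds are still characterized by $V_c'(b_c)=1$ and, under~\eqref{eq:cond}, by $V_d'(b_d)=1$.

\appendix
\numberwithin{equation}{section}

\section{Special functions}\label{app}

Let $\Delta=\sqrt{\mu^2+2\sigma^2q}$. The characteristic roots of~\eqref{eq:low} are $r_\pm=(-\mu\pm\Delta)/\sigma^2$, and
\[
    W(x)=\frac{\e^{r_+x}-\e^{r_-x}}{\Delta},\quad x\in\reals .
\]
Since $r_-<0<r_+$, we have $W'>0$ and, for $b>0$,
\begin{equation}\label{eq:den}
    W'(-b)W'(b)-W'(0)^2=-\frac{2r_+r_-}{\Delta^2}\Big(\cosh\big((r_+-r_-)b\big)-1\Big)>0 .
\end{equation}

For $K>0$, we have $H(x)=\eta(z)$, where
\[
    z=\frac{\sqrt{2K}}{\sigma}\left(x-\frac{\mu-S}{K}\right)
    \quad\text{and}\quad
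    \eta(z)=\frac1{\Gamma(q/K)}\int_0^\infty t^{q/K-1}\e^{-zt-t^2/2}\,\diff t .
\]
In terms of the parabolic cylinder function, $\eta(z)=\e^{z^2/4}\mathrm D_{-q/K}(z)$. Differentiation under the integral sign gives the three inequalities in~\eqref{eq:H}. The derivative of $t\mapsto t^{q/K}\e^{-zt-t^2/2}$ integrates to zero over $(0,\infty)$, which says that $\eta''=z\eta'+(q/K)\eta$. This is the equation in~\eqref{eq:H}, because $\frac12\sigma^2H''=K\eta''$ and $(\mu-S-Kx)H'=-Kz\eta'$.

For $K=0$, the definition of $H$ through first hitting times in \cite{MFRS} gives, up to a positive constant,
\[
    H(x)=\e^{-\theta x},\qquad
    \theta=\frac{\mu-S+\sqrt{(\mu-S)^2+2\sigma^2q}}{\sigma^2}>0 ,
\]
and~\eqref{eq:H} is immediate.

\end{document}
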